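# The Bayesian Generalization Error of Singular Models under Arbitrary Distribution Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning machines are often tested on a distribution other than the one they were trained on. For Bayesian estimation in singular models, Yamazaki et al. (2007) derived an expansion of the test error from an assumed expansion of the stochastic complexity, leaving its coefficients undetermined. They also gave an upper bound for bounded density ratios. For analytic models we remove both assumptions. We prove that the test error always converges. Whenever the optimal parameters agree on the test data, it equals $B+Sn^{-\theta}+o(n^{-\theta})$, where $\theta$ is rational and $S$ is an explicit Gaussian functional. The exponent is optimal over priors, and we obtain a necessary and sufficient condition for the $1/n$ law to hold for all of them. Under realizable covariate shift, the effect of the shift is a derivative of the constant term of the stochastic complexity. This leads to a Kiefer–Wolfowitz theorem for singular models.

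## 1. Introduction

A supervised learner fits a relation between inputs and outputs on one sample and is then used on another. Most theory supposes that the two samples share a distribution, but applications often violate this. The input distribution may move, which is called *covariate shift* (Shimodaira, 2000). The conditional distribution of the output may also move, which is called *functional relation change*.

For regular models, the effect of such changes is described by Fisher information matrices (Shimodaira, 2000; Komaki, 2015; Ge et al., 2024). Layered networks and latent variable models are singular, so that description is unavailable. Yamazaki, Kawanabe, Watanabe, Sugiyama and Müller (2007) studied the Bayesian test error $G^1(n)$ of such models. They assumed that it converges and that certain stochastic complexities have expansions ending in $c_i+d_i/n+o(1/n)$. Their Theorem 1 concludes that

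$$G^1(n)=a_0+(c_1-c_0)+\frac{b_0+(d_1-d_0)}{n}+o\Big(\frac1n\Big).\tag{1}$$

The lower order coefficients were not determined in general. For a density ratio bounded by $M$, they proved instead

$$G^1(n)\le MG^0(n)+D_1+D_2.\tag{2}$$

Here $G^0$ is the error without change, $D_1$ is the Kullback divergence between the conditional distributions, and $D_2\in\{0,1\}$.

In this paper we derive the expansion from conditions on the model.

- Theorem 1 gives the limit, exponent and coefficient for an arbitrary change. Every positive rational exponent occurs, so the form (1) can fail.
- Theorem 2 gives the exact order in probability for each fixed prior, including when leading terms cancel.
- Theorem 3 replaces (2) by asymptotic equalities. They need no bound on the density ratio and often allow disjoint supports.
- Theorem 4 identifies $d_1-d_0$ under realizable covariate shift. It also shows that a suitable finitely supported training distribution reduces $M$ to $1+\eta$ for all test distributions at once.

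## 2. Bayesian estimation in the absence of distribution change

This section fixes the setting and recalls the asymptotic posterior of Watanabe (2009; 2018). Appendix A proves the versions that we use.

### 2.1. Bayesian inference

Write $z=(x,y)$. The training samples $Z_1,\dots,Z_n$ are drawn independently from $P_0=r_0(y|x)q_0(dx)dy$, where $dy$ is a $\sigma$-finite measure. The model is $p(y|x,w)$ and the prior is $\varphi(w)$. We write $\langle\cdot\rangle_n$ for the posterior mean, so the predictive density is $\langle p(y|x,w)\rangle_n$.

Let $W$ be the support of $\varphi$. Fix $w_0\in W$ and put

$$f(z,w)=\log\frac{p(y|x,w_0)}{p(y|x,w)},\qquad H_0(w)=E^0[f],\qquad V_0(w)=E^0[f^2],$$

where $E^0$ integrates $z$ over $P_0$. The letter $C$ denotes constants. We assume the following throughout.

**(C1)** For a connected open set $O\subset\mathbb R^d$, we have $\varphi=\varphi_1\varphi_2 1_A$. The set $A$ is relatively compact in $O$ and is a finite Boolean combination of sets $\{g>0\}$ with $g$ analytic on $O$. The function $\varphi_1$ is analytic on $O$ and nonnegative on $A$, and $\varphi_2$ is smooth and positive on $O$.

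**(C2)** The densities $p(\cdot|x,w)$, $w\in W$, are positive. The function $f(z,\cdot)$ extends holomorphically to a fixed complex neighborhood of $O$, where $|f(z,\cdot)|\le L(z)$. The envelope $L\ge1$ has all moments under $P_0$.

**(C3)** $V_0\le CH_0$ on $W$, and $V_0\not\equiv0$.

These are versions of the usual conditions of singular learning theory. Condition (C2) covers, for example, regression with Gaussian noise by deep linear networks, or by tanh networks with bounded inputs. The inequality in (C3) is Watanabe's *relatively finite variance*. It makes $w_0$ optimal for $P_0$ and allows misspecification. It is automatic in the *realizable* case $r_0=p(\cdot|\cdot,w_0)$, as shown in Appendix A.

### 2.2. Asymptotic posterior distribution

Take any finite family of nonzero analytic functions on $O$ that includes $H_0$. Resolution of singularities gives a finite disjoint union $U$ of cubes $[0,1]^d$ and an analytic surjection $\pi:U\to W$ with two properties.

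- On each cube, every member of the family is a monomial with even exponents times a nonvanishing analytic function. In particular, $H_0=u^{2k}\rho(u)$ with $\rho>0$.
- The prior is the image of a measure $\omega=u^hb(u)du$, where $b\ge0$ is smooth and $b(0)>0$.

We omit $\pi$ when regarding functions on $W$ as functions on $U$. Put $U_0=\{u:H_0(u)=0\}$. Let $\alpha$ be the minimum of $(h_j+1)/(2k_j)$ over all cubes and indices, and let $\beta$ be the largest number of indices attaining it in one cube. Thus $\alpha$ is the learning coefficient and $\beta$ is its multiplicity.

For $P_0$-almost every $z$, the function

$$a(z,u)=f(z,u)/\sqrt{H_0(u)}$$

extends smoothly to $U$. Let $\xi(u)$ be the centered Gaussian process with the covariance of $a(Z_1,u)$. In the variables $u$ and $t=nH_0(u)$, the posterior converges to

$$\langle\Psi\rangle=\frac{\iint\Psi(u,t)\,e^{-t+\sqrt t\,\xi(u)}\,t^{\alpha-1}dt\,\nu(du)}{\iint e^{-t+\sqrt t\,\xi(u)}\,t^{\alpha-1}dt\,\nu(du)}.\tag{3}$$

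The finite measure $\nu$ is carried by $U_0$ and is given explicitly in (10). We write $\mathrm{Var}$ for the variance under (3), and $E$ for expectation over the training samples or over $\xi$.

## 3. Analysis of the generalization error under arbitrary distribution change

We now let the test distribution differ from the training distribution.

### 3.1. Notations

Let $P_1=r_1(y|x)q_1(dx)dy$ be the test distribution, with expectation $E^1$. We require only that $L$ has all moments under $P_1$ and that

$$B=E^1\Big[\log\frac{r_1(y|x)}{p(y|x,w_0)}\Big]<\infty.$$

The test error and its mean are

$$g^1(n)=E^1\Big[\log\frac{r_1(y|x)}{\langle p(y|x,w)\rangle_n}\Big]=B-E^1\log\langle e^{-f}\rangle_n,\qquad G^1(n)=E\,g^1(n).$$

When $P_1=P_0$ we write $G^0(n)$. Put $H_1=E^1[f]$ and $V_1=E^1[f^2]$. If $V_1\equiv0$, then $g^1(n)=B$, and we exclude this case in Section 3.2. We add $V_1$, and $H_1$ if it is nonzero, to the family being resolved.

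### 3.2. Asymptotic expansion of the test error

**Lemma 1.** *There is a largest $\theta\ge0$ such that*

$$|H_1|+V_1\le CH_0^{\theta}\quad\text{on }W\text{ for some }C,\tag{4}$$

*and it is rational. It is positive if and only if all zeros of $H_0$ in $W$ give the same density $P_1$-almost everywhere. The functions*

$$\hat H=H_1/H_0^{\theta},\qquad \hat f=f/H_0^{\theta/2}$$

*extend continuously to $U$, the latter for $P_1$-almost every $z$, and $|\hat f|\le CL$.*

**Theorem 1.** *Assume* (C1)–(C3).

*(i) If $\theta=0$, then $G^1(n)\to B-E\,E^1\log\langle e^{-f}\rangle$.*

*(ii) If $\theta>0$, then*

$$G^1(n)=B+\frac{S}{n^{\theta}}+o\Big(\frac1{n^{\theta}}\Big),\qquad S=E\Big[\langle t^\theta\hat H\rangle-\tfrac12E^1\mathrm{Var}\big(t^{\theta/2}\hat f\big)\Big].\tag{5}$$

*(iii) The exponent in (ii) is optimal. Let $\mathcal P$ be the set of priors that satisfy* (C1), *are bounded by a multiple of $\varphi$, and have a zero of $H_0$ in their support. Some prior in $\mathcal P$ has the same $\theta$ and has $S\ne0$.*

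When $\theta>0$, any zero of $H_0$ in $W$ can serve as $w_0$, since the choice alters $f$ only on a set that is null for $P_0$ and $P_1$. Shrinking the support cannot decrease $\theta$. Parts (ii) and (iii) therefore give the following.

**Corollary 1.** *Let $\theta>0$. The error has the form* (1) *for every prior in $\mathcal P$ if and only if $\theta\ge1$.*

Lemma 1 and Theorem 1 are proved in Appendix B.

**Example 1.** Let $p(y|x,w)$ be $N(w^2x,1)$, a two-layer linear network with tied weights. Let the prior be uniform on $[-1,1]$, let $q_0$, $q_1$ and $r_0$ be standard normal, and let $r_1$ be $N(\gamma x,1)$ with $\gamma\neq0$. Then $H_0=w^4/2$, $H_1=w^4/2-\gamma w^2$ and $V_1=O(w^4)$. Hence $\theta=1/2$, and on $U_0$ we have $\hat H=-\sqrt2\gamma$ and $\hat f=0$. So

$$G^1(n)=\frac{\gamma^2}{2}-\frac{\sqrt2\,\gamma\,E\langle\sqrt t\rangle}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$

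The middle term is nonzero, so the assumptions behind (1) fail even in this one-parameter model.

**Example 2.** Let the output have distribution $N(w^i,1)$ at the single training input and $N(w^j,1)$ at the single test input. Let the truth be $w=0$, with the same prior as above. Then $\theta=j/i$ and

$$S=2^{\theta-1}E\big[\langle t^{\theta/2}(\operatorname{sgn}w)^j\rangle^2\big].$$

This is positive for even $j$, so every positive rational number is an exact exponent. For odd $j$ and even $i$, symmetry gives $S=0$.

Such cancellations can continue to higher orders. The next theorem accounts for all of them.

**Theorem 2.** *Let $\theta>0$. For every prior satisfying* (C1)–(C3), *exactly one of the following holds.*

*(i) $g^1(n)-B=O_p(n^{-R})$ for every $R$.*

*(ii) There are a rational $\theta'\ge\theta$ and an integer $\beta'$ such that $n^{\theta'}(\log n)^{\beta'}(g^1(n)-B)$ converges in law to an almost surely nonzero random variable.*

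The proof is in Appendix C.

### 3.3. Test error without a bound on the density ratio

The exponent cannot be small under either of the following conditions.

**(T1)** $P_1$ is absolutely continuous with respect to $P_0$.

**(T2)** The input space is a connected open subset of a Euclidean space, $f$ is jointly analytic in $(x,w)$ for each $y$, $r_0>0$, and $q_0$ has a Lebesgue density.

Condition (T2) puts no restriction on where the test inputs lie.

For realizable covariate shift, where $r_0=r_1=p(\cdot|\cdot,w_0)$, let $E^x$ denote expectation over $y\sim r_0(\cdot|x)$, and put $H^x(w)=E^x[f]$. We say that $q_0$ *covers* $x$ if $H^x\le C_xH_0$ on $W$ for some finite $C_x$. In this case we also assume

**(C4)** $\sup_{w\in W}\int L(x,y)^3p(y|x,w)dy<\infty$ for each $x$.

**Theorem 3.** *(i) Under* (T1) *or* (T2), *$a(z,\cdot)$ extends smoothly to $U$ for $P_1$-almost every $z$, inequality* (4) *holds with exponent $1/2$, and*

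$$G^1(n)=B+\frac{E^1E\langle\sqrt t\,a(z,u)\rangle}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).\tag{6}$$

*(ii) Consider realizable covariate shift under* (C4). *For covered $x$, define*

$$s(x)=\tfrac12E\,E^x\big[\langle\sqrt t\,a(x,y,u)\rangle^2\big].$$

*There is a sequence $\varepsilon_n\to0$, independent of $q_1$, such that*

$$\Big|nG^1(n)-\int s\,dq_1\Big|\le\varepsilon_nE^1[L^5]\tag{7}$$

*whenever $q_1$-almost every input is covered. Moreover, $q_0$-almost every input is covered, and $\int s\,dq_0=\alpha$. Under* (T2), *every input is covered.*

The proof is in Appendix D.

**Example 3.** Consider a linear network $y=w_m\cdots w_1x+\text{noise}$ of any depth and widths. Let the noise be standard normal, the true function zero, and the prior uniform on a ball centered at the origin. Let $q_0$ be rotation invariant with $E^0|x|^2>0$. Every input is then covered.

On $U_0$ the function $a$ is linear in $x$, so $s$ is a quadratic form. It is rotation invariant because the learning problem is. Since $\int s\,dq_0=\alpha$, we obtain

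$$G^1(n)=\frac{\alpha}{n}\,\frac{E^1|x|^2}{E^0|x|^2}+o\Big(\frac1n\Big).$$

This applies to Gaussian test inputs wider than the Gaussian training inputs, for which $M=\infty$ in (2).

### 3.4. Discussion of the theorems

#### 3.4.1. Bias

Theorem 1 proves the convergence that was assumed for (1). If $\theta>0$, the limit is $B$, which equals $D_1$ in the realizable case. This extends Corollary 1 of Yamazaki et al. (2007) to unbounded density ratios. If $\theta=0$, the training data cannot separate optimal parameters that predict differently at test time. The bias can then depend on the prior through $\nu$.

#### 3.4.2. Speed of convergence

When the functional relation changes, (2) contains the additive constant $D_2=1$. Equation (6) replaces the bound by the exact limit and a term of order $n^{-1/2}$. Under realizable covariate shift, (7) replaces $M\alpha$ by the exact coefficient $\int s\,dq_1$. This coefficient is positive whenever $q_0$ is absolutely continuous with respect to $q_1$.

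The coefficient in (5) or (6) can vanish for a particular prior. For instance, (6) has no $n^{-1/2}$ term in a regular model with an interior optimum and a positive prior. In such cases Theorem 2 describes the typical error, but we obtain only a little-$o$ bound on the mean.

## 4. Stochastic complexity as a design criterion

We now ask how to choose the training inputs when the test inputs are unknown.

### 4.1. Definition and result

Consider realizable covariate shift under (C4), and assume $\sup_xE^x[L^j]<\infty$ for all $j$. Let $\mathcal Q$ be the set of input distributions that cover every input. A subscript $q$ indicates that the training inputs follow $q$. The averaged stochastic complexity is

$$F_q(n)=-E\log\int\exp\Big(-\sum_{i=1}^nf(Z_i,w)\Big)\varphi(w)dw.$$

**Theorem 4.** *(i) The set $\mathcal Q$ contains a finitely supported distribution. The numbers $\alpha$ and $\beta$ are constant on $\mathcal Q$, and for $q\in\mathcal Q$,*

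$$F_q(n)=\alpha\log n-(\beta-1)\log\log n+c(q)+o(1).$$

*(ii) For $q_0\in\mathcal Q$ and every $q_1$,*

$$\lim_{n\to\infty}nG^1(n)=\alpha+\frac{d}{d\varepsilon}\,c\big((1-\varepsilon)q_0+\varepsilon q_1\big)\Big|_{\varepsilon=0+}.\tag{8}$$

*(iii) The minimax coefficient is the learning coefficient:*

$$\inf_{q_0\in\mathcal Q}\ \lim_{n\to\infty}\ \sup_{q_1}\ nG^1(n)=\alpha.$$

*More precisely, for each $\eta>0$ there are a finitely supported $q_0\in\mathcal Q$ and an $n_0$ such that*

$$G^1(n)\le(1+\eta)G^0(n)\quad\text{for all }q_1\text{ and all }n\ge n_0.\tag{9}$$

The proof is in Appendix E. Comparing (8) with (1) shows that $d_1-d_0$ is the derivative of the constant term in the direction of the shift.

### 4.2. Examples

Consider linear regression with features $\psi(x)\in\mathbb R^d$, unit noise, and a prior that is positive near the truth. Put $I_q=\int\psi\psi^\top dq$. Then $c(q)=\frac12\log\det I_q+\text{const}$, $s_q(x)=\frac12\psi^\top I_q^{-1}\psi$ and $\alpha=d/2$. Part (iii) becomes the minimax identity of Kiefer and Wolfowitz (1960). Thus $c$ extends the D-optimality criterion to models whose Fisher determinant vanishes.

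In Example 3, restrict the inputs to the unit ball and train on the uniform distribution on the unit sphere. Then $s(x)=\alpha|x|^2\le\alpha$, so the infimum is attained. In general, the design depends on the true distribution, as locally optimal designs do (Chernoff, 1953).

### 4.3. Related works

The standard form $f=\sqrt{H_0}\,a$, the limit (3), its partial integration identity, and the cumulant expansion of the predictive loss are due to Watanabe (2009; 2010; 2018). The Mellin method of Appendix C goes back to Atiyah (1970).

The closest recent work is that of Nakamura and Matsugu (2026). Assuming realizability, absolute continuity and $|H_1|\le CH_0$, they show that the two losses share a monomial factor on a resolution. We use the same factorization in Appendix D. They study posterior covariances of losses, take the passage to the limit as an assumption, and give no formula when domination fails. They also report a preprint of Looten on the Bayes–Gibbs gap for a shifted observation, which corresponds to the variance term of (5) at $\theta=1$. Iba and Yano (2023) give a data-based criterion for importance-weighted loss that remains asymptotically unbiased in singular models.

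The reciprocal of $\theta$ is an analogue of the transfer exponent of Hanneke and Kpotufe (2019), who proved minimax rates for classification. Its rationality reflects that of Łojasiewicz exponents (Bochnak & Risler, 1975). Transfer without bounded density ratios is known for regular models (Ge et al., 2024) and for low-degree polynomials (Kalavasis et al., 2024). The argument in Appendix E that moves mass toward a single input follows Wynn (1970).

## 5. Conclusions

For analytic models with relatively finite variance, we derived the asymptotic test error without assuming an expansion or bounding the density ratio. One rational exponent gives the worst rate over priors, and the coefficient is a functional of the limiting posterior. Under realizable covariate shift, the constant term of the stochastic complexity determines the cost of the shift and guides the choice of training inputs.

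Two questions remain open. One is the exact order of the mean error when $S=0$. The other is the extension to models outside (C2), such as Gaussian mixtures and ReLU networks.

## A. Preliminary lemmas

**Resolution.** We use the following form of Hironaka's theorem (Hironaka, 1964; Bierstone & Milman, 1997). Let $P\not\equiv0$ be analytic on $O$. Over a neighborhood of $\bar A$, there is a proper analytic map $\pi$ from a $d$-dimensional manifold that is an isomorphism over $\{P\ne0\}$. Near each point, in suitable coordinates, $P\circ\pi$ and the Jacobian are monomials times nonvanishing analytic functions.

Let $P$ be the product of $\varphi_1$, the given family, and the nonzero functions defining $A$. By unique factorization, each factor has the same local form. Hence each open orthant of a chart maps either into $A$ or into its complement.

Cover the compact closure of $\pi^{-1}(A\cap\{P\ne0\})$ by finitely many charts centered in it. Take a smooth partition of unity whose members are positive at the centers. Keep the orthants over $A$ and substitute $u_j\mapsto\pm u_j^2$. This gives the objects of Section 2.2. By taking small charts and rescaling, we make $\pi$ holomorphic on a polydisc $D$ of radius greater than one, with values in the domain of (C2).

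Below, $\|\cdot\|$ is the supremum norm on $U$.

**Lemma 2.** *Let $g(z,\cdot)$ be holomorphic on $D$ and bounded by $L(z)$. Suppose that $\int g(z,u)^2Q(dz)\le C'u^{2\lambda}$ on $[0,1]^d$, for a finite measure $Q$ and some $\lambda\in[0,\infty)^d$. Then for $Q$-almost every $z$, we have $g=u^{\lceil\lambda\rceil}\tilde g$ with $\tilde g$ holomorphic. Moreover, $\|\tilde g\|_{C^m([0,1]^d)}\le C_mL(z)$, where $C_m$ depends only on $m$ and $D$.*

*Proof.* Fix $j$, and fix the other coordinates at rational values in $(0,1)$. Let $u_j^i$ be the lowest power whose coefficient is not zero $Q$-almost everywhere, if there is one. Divide the hypothesis by $u_j^{2i}$ and let $u_j\to0$. Fatou's lemma forces $i\ge\lambda_j$.

Discarding countably many null sets and using the identity theorem gives the divisibility. The maximum principle gives $|\tilde g|\le L$ on $D$, and Cauchy's estimates finish the proof. ∎

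Lemma 2 and (C3) give $\|a(z,\cdot)\|_{C^m}\le C_mL(z)$ for $P_0$-almost every $z$.

To verify (C3) in the realizable case, use $e^{-v}-1+v\ge v^2/(2+|v|)$ and $E^0e^{-f}=1$. These give $H_0\ge E^0[f^2/(2+L)]$. Resolve $V_0$. By Lemma 2, $f/\sqrt{V_0}$ is continuous on $U$, is bounded by $CL$, and has second moment one at every $u$. So $E^0[f^2/(2+L)]/V_0$ extends to a positive continuous function on the compact set $U$. This proves $V_0\le CH_0$.

**Lemma 3.** *For $n\ge3$, let $\mu_n$ be the image of $n^\alpha(\log n)^{1-\beta}\omega$ under $u\mapsto(u,nH_0(u))$. There is a finite nonzero measure $\nu$ on $U_0$ such that, with $\mu_\infty=\nu(du)\,t^{\alpha-1}dt$,*

$$\int\Psi\,d\mu_n\to\int\Psi\,d\mu_\infty$$

*for every continuous $\Psi$ that satisfies $|\Psi|\le Ce^{-\delta t}$ for some $\delta>0$.*

*Proof.* Consider a cube in which a set $J$ of $\beta$ indices attains $\alpha$. Split $u=(u',u'')$, where $u'=(u_j)_{j\in J}$. Put $\sigma_j=-2k_j\log u_j$ for $j\in J$, and let $\sigma=\sum_{J}\sigma_j$. The measure $u'^{h'}du'$ becomes the product of $C_J\sigma^{\beta-1}e^{-\alpha\sigma}d\sigma$ and the uniform law of $(\sigma_j/\sigma)_j$ on the simplex. Here $C_J^{-1}=(\beta-1)!\prod_J2k_j$.

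Substitute $\tau=ne^{-\sigma}u''^{2k''}$. Apart from the simplex law, the normalized measure becomes

$$C_J\,b(u)\,u''^{h''-2\alpha k''}\,\tau^{\alpha-1}(\sigma/\log n)^{\beta-1}1_{\sigma>0}\,d\tau\,du''.$$

For almost every fixed $\tau$, $u''$ and simplex point, we have $\sigma/\log n\to1$ and $u'\to0$. Also $\sigma/\log n\le1+|\log\tau|$, and all exponents of $u''$ exceed $-1$. Dominated convergence and the substitution $t=\tau\rho$ give the limit, with

$$\nu(du)=C_J\,b(u)\rho(u)^{-\alpha}u''^{h''-2\alpha k''}du''\quad\text{on }\{u'=0\}.\tag{10}$$

This measure is nonzero because $b(0)>0$. The same computation shows that the other cubes with $k\ne0$ contribute $o(1)$. Cubes with $k=0$ contribute exponentially little. ∎

Define

$$\xi_n(u)=n^{-1/2}\sum_{i=1}^n\big(E^0[a(z,u)]-a(Z_i,u)\big).$$

Then $\sum_if(Z_i,u)=t-\sqrt t\,\xi_n(u)$, so the posterior is proportional to $e^{-t+\sqrt t\xi_n}\mu_n$. The summands have all moments in every Sobolev space $\mathcal H^m(U)$. The central limit theorem and the Marcinkiewicz–Zygmund inequality in Hilbert space show that $\xi_n\to\xi$ in law, with every moment of the norm bounded uniformly in $n$. Sobolev embedding transfers both facts to each $C^m(U)$.

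The next lemma contains a function $\kappa$, which equals one except in Appendix E.

**Lemma 4.** *Let $\kappa,\chi\in C(U)$ with $0<\delta\le\kappa\le1/\delta$, and let $3\le n\le\infty$. Put $\mathcal Z_n(\chi)=\int e^{-\kappa t+\sqrt t\chi}d\mu_n$, and consider the corresponding probability measure.*

*(a) We have $|\log\mathcal Z_n(\chi)|\le C(1+\|\chi\|^2)$. After tilting the measure by any $e^{g(u)}$ with $|g|\le\ell$, the mean of $t^j$ is at most $C_j(1+\ell+\|\chi\|^2)^j$ for every real $j\ge0$. The constants may depend on $\delta$, but not on $n$, $\kappa$, $\chi$ or $g$.*

*(b) Take $\chi=\xi_n$. Then $\mathcal Z_n$ and any finite collection of means of $t^j\psi(u)$, with $\psi\in C(U)$, converge jointly in law to their values at $n=\infty$, $\chi=\xi$. The expectations of $\log\mathcal Z_n$ and of polynomials in these means also converge.*

*Proof.* We have $|\sqrt t\chi|\le\delta t/4+\|\chi\|^2/\delta$. By Lemma 3, for each $\gamma>0$ the integrals $\int e^{-\gamma t}d\mu_n$ are bounded above and away from zero. This bounds $\log\mathcal Z_n$. It also bounds the tilted mean of $e^{\delta t/4}$ by $Ce^{2\ell+2\|\chi\|^2/\delta}$. Markov's inequality and integration of the tail give (a).

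Suppose that $\chi_n\to\chi$ uniformly. Replacing $\chi_n$ by $\chi$ changes each unnormalized integral by $O(\|\chi_n-\chi\|)$, so Lemma 3 gives convergence. Skorokhod's representation then gives convergence in law, and (a) gives uniform integrability. ∎

Finally, suppose that $|f(z,\cdot)|\le CL(z)H_0^{\vartheta/2}$ on $U$. Let $K_j$ be the $j$th posterior cumulant of $f(z,\cdot)$. For every $N\ge1$,

$$\Big|-\log\langle e^{-f}\rangle_n-\sum_{j=1}^N\frac{(-1)^{j-1}}{j!}K_j\Big|\le C_N\,L^{N+1}\Big(\frac{L+\|\xi_n\|^2}{n}\Big)^{(N+1)\vartheta/2}.\tag{11}$$

To see this, apply Taylor's formula to $\tau\mapsto-\log\langle e^{-\tau f}\rangle_n$ on $[0,1]$. Up to sign, its $(N+1)$th derivative is a cumulant under the posterior tilted by $e^{-\tau f}$. This cumulant is bounded by a constant times the tilted mean of $|f|^{N+1}$. Lemma 4(a) with $\ell=L$ gives (11).

## B. Proof of Lemma 1 and Theorem 1

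**Lemma 1.** On a cube, let $u^l$ and $u^v$ be the monomials of $H_1$ and $V_1$, with $l_j=\infty$ if $H_1\equiv0$. Inequality (4) holds exactly when $2k_j\theta\le\min(l_j,v_j)$ for all cubes and indices. Hence

$$\theta=\min_{\text{cubes}}\ \min_{j:k_j>0}\frac{\min(l_j,v_j)}{2k_j}.\tag{12}$$

Some $k_j$ is positive because $H_0(w_0)=0$. Since $H_1^2\le V_1$, we have $\theta>0$ exactly when $V_1$ vanishes on $U_0$. Continuity of $\hat H$ follows from its monomial form. The claims about $\hat f$ follow from Lemma 2 with $\lambda=\theta k$.

**Parts (i) and (ii).** Since $|\log\langle e^{-f}\rangle_n|\le L$, part (i) follows from Lemma 4(b) and dominated convergence.

For (ii), use (11) with $N=2$ and $\vartheta=\theta$. Writing $\mathrm{Var}_n$ for the posterior variance, we get

$$n^\theta(G^1(n)-B)=E\langle t^\theta\hat H\rangle_n-\tfrac12E^1E\,\mathrm{Var}_n(t^{\theta/2}\hat f)+O(n^{-\theta/2}).$$

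Lemma 4(b) applies for almost every fixed $z$. By Lemma 4(a), the expected variance is at most $CL^2$. Dominated convergence gives (5).

**Part (iii).** We restrict the prior to a region where $\hat H$ and $\hat f$ are nearly constant. We then reweight it so that $t$ is nearly constant as well.

Write $\|\cdot\|_2$ for the $L^2(P_1)$ norm. Take a cube and an index attaining (12), set $u_j=0$, and set the other coordinates to $1/2$. At this point of $U_0$ we have $|\hat H|+\|\hat f\|_2^2>0$. Choose $u_*\in U_0$ with this property, and with $\hat H(u_*)\ne0$ if that is possible. Put $h_*=\hat H(u_*)$ and $f_*=\hat f(\cdot,u_*)$. For small $\varepsilon>0$, define

$$A'=\big\{w\in A:\ H_0>0,\ \ |H_1-h_*H_0^\theta|<\varepsilon H_0^\theta,\ \ \|f-H_0^{\theta/2}f_*\|_2^2<\varepsilon^2H_0^\theta\big\}.$$

Because $\theta$ is rational, these are semialgebraic conditions on the values of the analytic functions $H_0$, $H_1$, $V_1$ and $E^1[ff_*]$. By the Tarski–Seidenberg theorem, $A'$ has the form required in (C1). It contains the image of every interior point of the cube sufficiently close to $u_*$. Therefore the priors

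$$\varphi^{(N)}\propto H_0^N1_{A'}\varphi,\qquad N=0,1,2,\dots,$$

belong to $\mathcal P$. On their common support, $|H_1|+V_1$ lies between two positive multiples of $H_0^\theta$, and $H_0$ takes arbitrarily small positive values. So their exponent is still $\theta$.

One new resolution serves all these priors. On it, $|\hat H-h_*|\le\varepsilon$ and $\|\hat f-f_*\|_2\le\varepsilon$ everywhere. The law of $\xi$ does not depend on $N$, and the learning coefficient is $\alpha_N=\alpha_0+N$.

*Case $h_*=0$.* By our choice of $u_*$, the function $\hat H$ vanishes on the original $U_0$. By compactness, $H_1/H_0^\theta\to0$ as $H_0\to0$ in $W$. Hence $\hat H$ also vanishes on the new $U_0$. Take $\varepsilon<\|f_*\|_2$, so that $\|\hat f(\cdot,u)\|_2>0$ for all $u$. Under (3), $t$ has a density conditionally on $u$. The variance term in (5) is therefore positive, and $S<0$.

*Case $h_*\ne0$.* Integration by parts in $t$ gives

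$$\langle t^{j+1}\rangle=(\alpha_N+j)\langle t^j\rangle+\tfrac12\langle t^{j+1/2}\xi\rangle.$$

The last term is at most $\frac14\langle t^{j+1}\rangle+\frac14\|\xi\|^2\langle t^j\rangle$ in absolute value. For $N\ge1$, induction gives $\langle t^j\rangle\le C_j(\alpha_N+\|\xi\|^2)^j$. The last term thus has expectation $O(\alpha_N^{j+1/2})$, and a second induction gives $E\langle(t/\alpha_N)^j\rangle\to1$ as $N\to\infty$, for every integer $j\ge0$. Consequently $t/\alpha_N\to1$ in every $L^p$ under $E\langle\cdot\rangle$.

A variance is at most the mean squared distance from any constant, so

$$\alpha_N^{-\theta}E\,E^1\mathrm{Var}(t^{\theta/2}\hat f)\le E\big\langle\|(t/\alpha_N)^{\theta/2}\hat f-f_*\|_2^2\big\rangle\le\varepsilon^2+o(1).$$

It follows that $|\alpha_N^{-\theta}S-h_*|\le\varepsilon+\varepsilon^2/2+o(1)$. Hence $S\ne0$ for small $\varepsilon$ and large $N$. ∎

## C. Proof of Theorem 2

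**Step 1: a deterministic expansion.** For real $n>0$, put

$$I_n(\Psi,\chi)=\int_U\Psi\,e^{-nH_0+\sqrt{nH_0}\,\chi}\,d\omega.$$

For $0<\operatorname{Re}\zeta<\alpha$, Fubini's theorem gives

$$\int_0^\infty n^{\zeta-1}I_n\,dn=\int_U\Psi H_0^{-\zeta}\,\Gamma(\zeta,\chi(u))\,d\omega,\qquad\Gamma(\zeta,v)=\int_0^\infty t^{\zeta-1}e^{-t+\sqrt t\,v}dt.$$

The function $\Gamma$ is holomorphic for $\operatorname{Re}\zeta>0$ and $v\in\mathbb C$. In the variable $\log t$, it is the Fourier transform of a Schwartz function. So $\Gamma$ and its $v$-derivatives decay faster than any power of $|\operatorname{Im}\zeta|$, locally uniformly in $\operatorname{Re}\zeta$ and $v$.

On each cube, the integrand is $u^{h-2k\zeta}$ times $\Psi b\rho^{-\zeta}\Gamma(\zeta,\chi)$. Fix an irrational $R>0$. Repeated integration by parts in each $u_j$ continues the integral meromorphically beyond $\operatorname{Re}\zeta=R$ and preserves the rapid decay. The poles have order at most $d$ and lie among the numbers $(h_j+i)/(2k_j)$, $i\ge1$. Mellin inversion and a shift of contour give

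$$I_n(\Psi,\chi)=\sum_{\gamma<R}\sum_{j<d}c_{\gamma j}(\Psi,\chi)\,n^{-\gamma}(\log n)^j+O(n^{-R}),\tag{13}$$

with finitely many rational $\gamma$. For some $m$ depending on $R$, the coefficients and the implied constant are at most $C\|\Psi\|_{C^m}$, uniformly for complex $\chi$ in bounded subsets of $C^m$. The coefficients are contour integrals around the poles, so they are entire functions of $\chi$.

**Step 2: the test error.** Fix $N\ge1$ and an irrational $R$ with

$$N\theta/2<R-N\alpha<(N+1)\theta/2.$$

Each cumulant $K_j$ with $j\le N$ is a linear combination of products of at most $N$ moments $I_n(f^i,\xi_n)/I_n(1,\xi_n)$. By (11),

$$g^1(n)-B=\frac{T_n(\xi_n)}{I_n(1,\xi_n)^N}+O_p(n^{-(N+1)\theta/2}),\tag{14}$$

where $T_n(\chi)$ is a linear combination of terms $E^1\prod_{l=1}^NI_n(f^{i_l},\chi)$ with $i_l\ge0$.

Since $\|f^i\|_{C^m}\le CL^i$, we may multiply the expansions (13) and integrate over $z$. This gives

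$$T_n(\chi)=\sum_{\gamma<R}\sum_jT_{\gamma j}(\chi)\,n^{-\gamma}(\log n)^j+O(n^{-R}),$$

uniformly on bounded subsets of a Sobolev space $\mathcal H$ of high order. The sum is finite, and each $T_{\gamma j}$ is entire.

**Step 3: vanishing coefficients.** Write $\xi=\sum_iG_ie_i$, where the $G_i$ are independent standard normal variables and the $e_i$ are orthogonal in $\mathcal H$. The support of $\xi$ is the closed span $\mathcal H_0$ of the $e_i$. Since $\xi_n$ is centered and has the same covariance operator, $\xi_n\in\mathcal H_0$ almost surely.

We use the standard zero–one argument for analytic Gaussian functionals. Given $(G_i)_{i>l}$, the variable $T_{\gamma j}(\xi)$ is analytic in $G_1,\dots,G_l$, so it vanishes with conditional probability zero or one. The event $\{T_{\gamma j}(\xi)=0\}$ is therefore independent of $G_1,\dots,G_l$ for every $l$. Hence it has probability zero or one.

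If the probability is one, continuity makes $T_{\gamma j}$ vanish on all of $\mathcal H_0$. Then $T_{\gamma j}(\xi_n)=0$ almost surely for every $n$, and this term can be deleted from the expansion.

**Step 4: conclusion.** We have $I_n(1,\xi_n)=n^{-\alpha}(\log n)^{\beta-1}\mathcal Z_n(\xi_n)$. If every term is deleted, (14) gives $g^1(n)-B=O_p(n^{-N\theta/2})$. If this happens for all $N$, then (i) holds.

Otherwise, choose an $N$ for which some term survives. Take the smallest surviving $\gamma$, and then the largest surviving $j$ for that $\gamma$. Since $\gamma-N\alpha<(N+1)\theta/2$, the remainder in (14) is negligible. The argument of Lemma 4(b) gives

$$n^{\gamma-N\alpha}(\log n)^{N(\beta-1)-j}\,(g^1(n)-B)\ \longrightarrow\ T_{\gamma j}(\xi)/\mathcal Z_\infty(\xi)^N$$

in law, and the limit is nonzero almost surely.

Finally, (11) with $N=1$ and (4) give $g^1(n)-B=O_p(n^{-\theta})$. Hence $\gamma-N\alpha\ge\theta$, and (ii) holds. The two alternatives clearly exclude each other. ∎

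## D. Proof of Theorem 3

Here only $H_0$ needs to be resolved, so $U$ can be chosen independently of $P_1$.

**Part (i).** On each cube, $u^k$ divides $f(z,\cdot)$ for $P_0$-almost every $z$. Under (T1), the same is true $P_1$-almost everywhere.

Divisibility means that countably many Taylor coefficients at $u=0$ vanish. Under (T2), each such coefficient is analytic in $x$. Since $r_0>0$, for almost every $y$ it vanishes at $q_0$-almost every $x$. It therefore vanishes on a set of positive Lebesgue measure, and hence at every $x$.

In both cases, $a$ is smooth with $|a|\le CL$ for $P_1$-almost every $z$. Thus $V_1\le CH_0$ and $|H_1|\le C\sqrt{H_0}$. Equation (11) with $N=\vartheta=1$ gives

$$G^1(n)-B=n^{-1/2}E^1E\langle\sqrt t\,a\rangle_n+O(1/n).$$

Lemma 4 and dominated convergence give (6).

**Part (ii).** Let $x$ be covered. Then $E^x[f^2/(2+L)]\le H^x\le C_xH_0$. Apply Lemma 2 to $f$ with this weighted measure, and to $H^x$ with a point mass. Putting $\kappa_x=H^x/H_0$, we obtain

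$$\|a(x,y,\cdot)\|_{C^m}\le C_mL(x,y)\ \text{ for almost every }y,\qquad\|\kappa_x\|_{C^1}\le C\,E^x[L].\tag{15}$$

These constants depend neither on $x$ nor on $C_x$.

Whenever the first bound in (15) holds at an input $x$, Taylor's formula and (C4) give

$$\Big|H^x-\tfrac12E^x[f^2]\Big|=\Big|E^x\big[e^{-f}-1+f-\tfrac12f^2\big]\Big|\le\tfrac16E^x\big[|f|^3(1+e^{-f})\big]\le C'_xH_0^{3/2}.$$

So $\kappa_x=\frac12E^x[a^2]$ on $U_0$. The same estimate shows that such an $x$ is covered. By the proof of (i), this includes $q_0$-almost every input, and every input under (T2).

Let $G(n;x)$ be the mean test error at a covered input $x$. Equation (11) with $N=2$ and $\vartheta=1$ gives

$$nG(n;x)=E\langle t\kappa_x\rangle_n-\tfrac12E^xE\,\mathrm{Var}_n(\sqrt t\,a)+O(n^{-1/2}E^x[L^5]).$$

Consider the linear forms $\psi\mapsto E\langle t\psi\rangle_n$ and the quadratic forms $\psi\mapsto E\,\mathrm{Var}_n(\sqrt t\,\psi)$ on $C(U)$. By Lemma 4, they are uniformly bounded and converge pointwise. They therefore converge uniformly on the unit ball of $C^1(U)$, which is relatively compact.

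By (15), $nG(n;x)$ lies within $\varepsilon_nE^x[L^5]$ of

$$\tfrac12E\,E^x\big[\langle ta^2\rangle-\mathrm{Var}(\sqrt t\,a)\big]=s(x),$$

where $\varepsilon_n\to0$ does not depend on $x$. Integration over $q_1$ proves (7).

Lemma 4(b) also gives

$$F_{q_0}(n)=\alpha\log n-(\beta-1)\log\log n-E\log\mathcal Z_\infty(\xi)+o(1).\tag{16}$$

We have $F_{q_0}(n+1)-F_{q_0}(n)=G^0(n)$ and $nG^0(n)\to\int s\,dq_0$. Summing over $n$ and comparing with (16) shows that $\int s\,dq_0=\alpha$. ∎

## E. Proof of Theorem 4

**Part (i).** The ring of germs of real analytic functions along a closed cube is Noetherian (Frisch, 1967). Cover $W$ by finitely many closed cubes in $O$. On each cube, finitely many of the $H^x$ generate the ideal generated by all of them. Since $H^x\ge0$ on $W$, the uniform distribution on the inputs selected in this way covers every input.

Fix any $q_*\in\mathcal Q$. From now on, $H_0$, $U$, $a$, $\kappa_x$ and $\mu_n$ refer to $q_*$. For another input distribution $q$, the training loss is $\kappa_qH_0$, where $\kappa_q=\int\kappa_x\,q(dx)$. By (15), $\kappa_q\le C$.

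If $q\in\mathcal Q$, exchanging the roles of $q$ and $q_*$ shows that $\kappa_q$ is also bounded away from zero. By Lemma 3, $\int e^{-nH_0}\varphi\,dw$ has exact order $n^{-\alpha}(\log n)^{\beta-1}$, so comparable losses have the same $\alpha$ and $\beta$. Equation (16) completes (i).

**Continuity of $s_q$.** Suppose that $q\ge\delta q_*$ as measures. Then $q\in\mathcal Q$ and $\delta\le\kappa_q\le C$. The posterior is proportional to $e^{-\kappa_qt+\sqrt t\xi_{n,q}}\mu_n$, where $\xi_{n,q}$ is defined like $\xi_n$ but with inputs drawn from $q$. The moments of this process and of its limit $\xi_q$ are bounded uniformly over all input distributions.

Appendix D applies with this $\kappa_q$ in Lemma 4. It gives

$$s_q(x)=\lim_n nG_q(n;x)=\tfrac12E\,E^x\big[\langle\sqrt t\,a\rangle_q^2\big],$$

where $\langle\cdot\rangle_q$ has density proportional to $e^{-\kappa_qt+\sqrt t\xi_q}$ with respect to $\mu_\infty$. Lemma 4(a) gives $|c(q)|\le C_\delta$. Together with Jensen's inequality, it also gives

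$$0\le nG_q(n;x)\le E\langle t\kappa_x\rangle_n\le C_\delta.$$

Let $q'$ be any input distribution, and put $q_\varepsilon=(1-\varepsilon)q+\varepsilon q'$ for $0\le\varepsilon\le1/2$. On $U_0$ we have $E^x[a]=\kappa_x\sqrt{H_0}=0$, so the covariance of $\xi_q$ there is linear in $q$. On $U_0$ we may therefore take

$$\xi_{q_\varepsilon}=\sqrt{1-\varepsilon}\,\xi_q+\sqrt\varepsilon\,\xi_{q'}$$

with independent summands. The changes from $q$ to $q_\varepsilon$ then satisfy $\|\Delta\kappa\|\le C\varepsilon$ and $\|\Delta\xi\|\le\sqrt\varepsilon(\|\xi_q\|+\|\xi_{q'}\|)$.

Along the segment joining the two pairs $(\kappa,\xi)$, the derivative of $\langle\sqrt t\,a\rangle$ is the covariance of $\sqrt t\,a$ with $-t\Delta\kappa+\sqrt t\,\Delta\xi$. Lemma 4(a) now gives

$$\sup_x|s_{q_\varepsilon}(x)-s_q(x)|\le C_\delta\sqrt\varepsilon.\tag{17}$$

**Part (ii).** The quantity $F_q(n+1)$ is the integral of a bounded symmetric function of $n+1$ inputs against $q^{\otimes(n+1)}$. Fixing one input at $x$ and integrating the others gives $F_q(n)+G_q(n;x)$. This is the identity in Lemma 1 of Yamazaki et al. (2007). Hence

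$$\frac{d}{d\varepsilon}F_{q_\varepsilon}(n+1)=(n+1)\int G_{q_\varepsilon}(n;x)\,(q'-q)(dx).$$

Integrate in $\varepsilon$ and let $n\to\infty$ by bounded convergence. The logarithmic terms cancel by (i). Using (17) and $\int s_q\,dq=\alpha$, we obtain

$$\Big|c(q_\varepsilon)-c(q)-\varepsilon\Big(\int s_q\,dq'-\alpha\Big)\Big|\le C_\delta\,\varepsilon^{3/2}.\tag{18}$$

Taking $q=q_*$ to be the training distribution and $q'$ the test distribution proves (8).

**Part (iii).** By (7), $\sup_{q_1}nG^1(n)$ converges to $\sup_xs(x)$. This limit is at least $\int s\,dq_0=\alpha$.

For the upper bound, take $q_*$ finitely supported and $0<\delta<1$. Consider the convex class of distributions $\delta q_*+(1-\delta)\tilde q$ with $\tilde q$ finitely supported. The function $c$ is bounded on this class, so we can choose a member $q$ whose value is within $\varepsilon^{3/2}$ of the supremum.

Given any input $x$, let $q'$ be the member for which $\tilde q$ is the point mass at $x$. Then $q_\varepsilon$ belongs to the class, and $\int s_q\,dq'\ge(1-\delta)s_q(x)$. Equation (18) gives

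$$s_q(x)\le\frac{\alpha+(1+C_\delta)\sqrt\varepsilon}{1-\delta}\qquad\text{for every }x.$$

Choose first $\delta$ and then $\varepsilon$ so that the right side is less than $(1+\eta)\alpha$. With $q$ as the training distribution, (7) and $nG^0(n)\to\alpha$ give (9). ∎
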